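\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\tr}{tr}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bk}{\mathbf{k}}

\title{A Short Proof of Deterministic Regret Bounds\\ for Batch Black-box Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lyu, Yuan and Tsang proved deterministic regret bounds for a kernel method that chooses all queries of a batch jointly. We give a one-page proof of their batch theorem, with the same constant and fewer hypotheses. The proof orthogonalizes one family of vectors, batch by batch. The residual lengths bound the regret, and the volume of the family gives the information gain. The same argument covers perturbed observations. It also shows that the linear term in the perturbed bound can be deleted for continuous kernels on domains without isolated points. For sequential noise-free selection we give a second proof, which avoids the elliptical potential lemma. It obtains the original constant from one trace inequality and one integration.
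\end{abstract}

\section{Introduction}

Bayesian optimization (BO) searches for the maximum of a function that is costly to evaluate, such as the validation score of a learning algorithm \citep{snoek}. It fits a kernel model to past observations and queries where an acquisition function is largest. The standard example with a regret guarantee is GP-UCB \citep{srinivas}.

When evaluations can run in parallel, several queries must be fixed before any of their values is known. GP-BUCB \citep{desautels} and GP-UCB-PE \citep{contal} fill such a batch one point at a time. \citet{lyu} instead maximize a single acquisition function of the whole batch. Their main result (Theorem~2 there) states that, for any function $f$ in a reproducing kernel Hilbert space (RKHS), the cumulative regret after $T$ exact evaluations satisfies
\[
R_T\le \|f\|_{\cH_k}\sqrt{\frac{8\beta\,T\gamma_T}{\log(1+\beta\sigma^{-2})}} .
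\]
Here $\gamma_T$ is the maximum information gain at level $\sigma$, and $\beta$ is the largest spectral norm of a batch covariance matrix. They also prove a sequential version, and versions of both bounds for perturbed observations. These four theorems have separate proofs, which use twelve lemmas in total. The main theorem depends on seven of them.

This paper makes three contributions.
\begin{itemize}
\item We prove the batch theorem from one orthogonalization (Appendix~\ref{app:batch}). The proof is self-contained, and it needs neither a normalized kernel nor an invertible kernel matrix.
\item We prove the sequential noise-free theorem by a different and still shorter argument (Appendix~\ref{app:seq}). It uses no regularized posterior, no comparison of variances and no chain rule for the information gain.
\item We deduce both perturbation theorems from the batch argument in a few lines (Appendix~\ref{app:pert}). For continuous kernels on domains without isolated points, we remove their term linear in $T$.
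\end{itemize}
The results of \citet{lyu} on initialization by lattices are a separate topic and are not treated here.

\section{Related Work}

The usual analysis of confidence bound methods comes from \citet[Lemmas~5.3 and~5.4]{srinivas}. It bounds each regularized posterior variance by a logarithm and sums the logarithms by a chain rule. This step is known as the elliptical potential lemma. \citet{whitehouse} give a Hilbert space form, and \citet{petriconi} use a batched form. \citet{carpentier} give another proof, which follows eigenvalue increments using inequalities of Weyl and von Neumann.

Recent work on exact observations has improved the rates for particular kernels. See \citet{flynnreeb}, \citet{iwazaki} and \citet{liu} for sequential methods, and \citet{takeno} for batched Thompson sampling. For squared exponential and Mat\'ern kernels, the best of these rates are much better than the bounds considered here, and they take additional arguments. Our subject is the bound that holds for every kernel with an explicit constant. We know of no earlier proof of the batch theorem other than the original one.

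\medskip\noindent\textbf{Ideas taken from earlier work:}
Reading the noise-free posterior as a projection is classical \citep{kanagawa}. \citet{liu} uses this reading, together with the Gram--Schmidt vectors of the queries, to study sequential GP-UCB. The first paragraph of Appendix~\ref{app:seq} is this known material. Giving each observation its own extra coordinate is an old device, used for the perceptron by \citet{freund}. A sharp pointwise error bound under square-summable perturbations is due to \citet[Lemma~1]{lahr}. \citet{flynn} connects the information gain with the effective dimension by varying the noise level. We have not seen the trace inequality~\eqref{eq:trace} or its integration used to bound regret.

\medskip\noindent\textbf{Relationship to the proof of Lyu et al.:}
Our batch proof keeps their comparison with a constant batch. It also keeps the passage from a trace to a log-determinant, which extends that of Srinivas et al. The saving lies in the rest of the proof. They derive four error bounds (pointwise and batch, exact and perturbed), each by expanding a squared RKHS norm. They compare variances by diagonalizing the kernel matrix, and they factor the determinant by induction on Schur complements. Here the four error bounds are replaced by the projection identity~\eqref{eq:proj}. The comparison and the factorization are read from the same projections, and no second regret analysis is needed for perturbations.

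\section{Notations and Symbols}

Throughout, $k$ is a positive semidefinite kernel on $\cX\subset\mathbb R^d$, its RKHS is $\cH_k$, and $k_x=k(x,\cdot)$. Thus $\langle f,k_x\rangle=f(x)$ for $f\in\cH_k$. Given queries $x_1,x_2,\dots$ and observations $y_1,y_2,\dots$, we write
\[
\bK_p=[k(x_i,x_j)]_{i,j\le p},\qquad \bk_p(x)=[k(x,x_j)]_{j\le p},\qquad \mathbf y_p=[y_j]_{j\le p}.
\]
The spectral norm is $\|\cdot\|_2$, the positive semidefinite order is $\preceq$, and $\mathbf 1$ is the vector of ones.

\section{Background and Problem Setup}

A run makes $T=NL$ queries in $N$ batches $X_n=(x_{(n-1)L+1},\dots,x_{nL})\in\cX^L$. Let $x^*$ maximize the objective $f\in\cH_k$. The cumulative and simple regrets are
\[
R_T=\sum_{t=1}^T\bigl(f(x^*)-f(x_t)\bigr),\qquad r_T=f(x^*)-\max_{t\le T}f(x_t).
\]
Since $r_T\le R_T/T$, only the bounds on $R_T$ need proof. Fix $\sigma>0$ and put
\[
\gamma_T=\sup_{x_1,\dots,x_T\in\cX}\tfrac12\log\det(\bI+\sigma^{-2}\bK_T),
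\qquad
C(b)=\frac{8b}{\log(1+b\sigma^{-2})}\quad(b>0).
\]
The function $C$ is increasing, and we set $C(0)=8\sigma^2$ by continuity.

Before round $n$ there are $p=(n-1)L$ observations. For a ridge parameter $\tau\ge0$, the mean and covariance at that time are
\begin{align*}
m_n^\tau(x)&=\bk_p(x)^\top(\bK_p+\tau^2\bI)^{-1}\mathbf y_p,\\
c_n^\tau(x,x')&=k(x,x')-\bk_p(x)^\top(\bK_p+\tau^2\bI)^{-1}\bk_p(x').
\end{align*}
In particular $m_1^\tau=0$ and $c_1^\tau=k$. If $\tau=0$ and $\bK_p$ is singular, the inverse means the pseudoinverse.

\medskip\noindent\textbf{Algorithm $\cA(\tau,B,L)$:}
For $n=1,\dots,N$, query a batch $X_n$ that maximizes
\begin{equation}\label{eq:acq}
a_n(X)=\frac1L\sum_{x\in X}m_n^\tau(x)
+B\left(2\sqrt{\frac{\tr c_n^\tau(X,X)}{L}}-\sqrt{\frac{\mathbf 1^\top c_n^\tau(X,X)\mathbf 1}{L^2}}\right)
\end{equation}
over $X\in\cX^L$. Here $c_n^\tau(X,X)$ is the $L\times L$ covariance matrix of the batch, and sums over $X$ count multiplicity.

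\medskip
As in the analysis of \citet{lyu}, maximizers are assumed to exist, and constant batches $(x,\dots,x)$ are among the competitors. Ties may be broken arbitrarily. For $L=1$, \eqref{eq:acq} is the upper confidence bound $m_n^\tau(x)+B\sqrt{c_n^\tau(x,x)}$.

We collect the covariances of the chosen batches in one $T\times T$ block diagonal matrix:
\[
\bD^\tau=\operatorname{diag}\bigl(c_1^\tau(X_1,X_1),\dots,c_N^\tau(X_N,X_N)\bigr),
\qquad \beta=\|\bD^\sigma\|_2 .
\]
Once the queries are fixed, $\bD^\tau$ is defined for every $\tau$, whichever value the algorithm used. This $\beta$ is the parameter of \citet{lyu}. Their four algorithms are the following cases.

\medskip\noindent\textbf{Noise-Free Setting:}
The observations are $y_t=f(x_t)$. Their Algorithms~1 and~2 are $\cA(0,\|f\|_{\cH_k},L)$, with $L=1$ and with general $L$ respectively.

\medskip\noindent\textbf{Perturbation Setting:}
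Let $\delta$ be the Kronecker kernel and $k^\sigma=k+\sigma^2\delta$. The space $\cH_{\sigma^2\delta}$ consists of the square-summable functions on $\cX$, with $\|g\|^2_{\cH_{\sigma^2\delta}}=\sigma^{-2}\sum_x g(x)^2$. The observations are $y_t=h(x_t)$, where $h=f+g$ and $g\in\cH_{\sigma^2\delta}$. In this setting \citet{lyu} assume that the queries are pairwise distinct, and we do the same. Their Algorithms~3 and~4 are $\cA(\sigma,\|h\|_{\cH_{k^\sigma}},L)$, again with $L=1$ and with general $L$.

\section{BO in Noise-Free Setting}

We state the sequential bound and then the batch bound. Their proofs, in Appendices~\ref{app:seq} and~\ref{app:batch}, are independent of each other. In this setting $\sigma>0$ is arbitrary, since the algorithm does not use it.

\subsection{Sequential Selection}

\begin{theorem}\label{thm:seq}
Let $\|f\|_{\cH_k}\le B$, and let $k(x,x)\le1$ on $\cX$. With exact observations, $\cA(0,B,1)$ satisfies
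\[
R_T\le B\sqrt{T\,C(1)\gamma_T},\qquad r_T\le B\sqrt{C(1)\gamma_T/T}.
\]
Moreover $R_T\le 2B\sqrt{(1+\sigma^2)\,T d_T}$, where $d_T=\tr\bigl(\bK_T(\bK_T+\sigma^2\bI)^{-1}\bigr)$ is the effective dimension.
\end{theorem}

\noindent\textbf{Remark:}
With $B=\|f\|_{\cH_k}$, the displayed bounds are Theorem~1 of \citet{lyu}. The proof bounds the regret by the trace of a Cholesky factor of $\bK_T$. Cauchy--Schwarz then gives the effective dimension bound at every noise level, and integrating over the level gives the information gain bound. We do not know how to obtain the constant $C(\beta)$ for $L>1$ in this way.

\subsection{Batch Selection}

\begin{theorem}\label{thm:batch}
Let $\|f\|_{\cH_k}\le B$. With exact observations, $\cA(0,B,L)$ satisfies
\[
R_T\le B\sqrt{T\,C(\beta)\gamma_T},\qquad r_T\le B\sqrt{C(\beta)\gamma_T/T}.
\]
Both bounds remain true when $\beta$ is replaced by $\|\bD^0\|_2$, which is at most $\beta$.
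\end{theorem}

\noindent\textbf{Remark:}
(1) With $B=\|f\|_{\cH_k}$, the displayed bounds are Theorem~2 of \citet{lyu}, whose constant $C_2$ equals $C(\beta)$. Their hypotheses that $k(x,x)\le1$ and that the kernel matrices are invertible are not needed.
(2) The quantity $\|\bD^0\|_2$ involves only the covariances that the algorithm computes, and it does not depend on $\sigma$.

\medskip
Theorem~\ref{thm:batch} is the case $\tau=0$, $\xi=0$, $x=x^*$ of the following lemma.

\begin{lemma}\label{lem:main}
Let $0\le\tau\le\sigma$ and $B\ge0$. Suppose that the observations in a run of $\cA(\tau,B,L)$ have the form $y_t=f(x_t)+\tau\xi_t$, where
\[
\|f\|_{\cH_k}^2+\sum_{t=1}^T\xi_t^2\le B^2 .
\]
Then $\|\bD^\tau\|_2\le\beta$, and for all $x\in\cX$ and $b\ge\|\bD^\tau\|_2$,
\[
\sum_{t=1}^T\bigl(f(x)-f(x_t)\bigr)\le B\sqrt{T\,C(b)\gamma_T}.
\]
\end{lemma}

\section{BO in Perturbation Setting}

Lemma~\ref{lem:main} already allows perturbed observations. One further statement therefore covers both sequential and batch selection.

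\begin{theorem}\label{thm:pert}
In the perturbation setting, put $B=\|h\|_{\cH_{k^\sigma}}$ and $\varepsilon=\sigma\bigl(B+\|g\|_{\cH_{\sigma^2\delta}}\bigr)$. For every $b\ge\beta$, the algorithm $\cA(\sigma,B,L)$ satisfies
\[
R_T\le B\sqrt{T\,C(b)\gamma_T}+2T\varepsilon,\qquad
r_T\le B\sqrt{C(b)\gamma_T/T}+2\varepsilon .
\]
\end{theorem}

\noindent\textbf{Remark:}
(1) The choice $b=\beta$ gives Theorem~6 of \citet{lyu}. For $L=1$ we have $\beta\le\sup_x k(x,x)$, so $b$ may be any upper bound on $k^\sigma$. This gives their Theorem~4. Their Corollary~5 is the case $L=1$, $g=0$, $b=1$, because $\|f\|_{\cH_{k^\sigma}}\le\|f\|_{\cH_k}$ by~\eqref{eq:sum} below.
(2) Their pointwise error bound for this setting is stated only at points not yet queried, although it is applied at $x^*$. Identity~\eqref{eq:proj} holds at every point, so runs that query $x^*$ need no separate treatment.

\begin{corollary}\label{cor:cont}
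If $k$ is continuous and $\cX$ has no isolated points, then Theorem~\ref{thm:pert} holds with $\varepsilon$ replaced by $0$.
\end{corollary}

\noindent\textbf{Remark:}
This applies, for example, to squared exponential and Mat\'ern kernels on $[0,1]^d$. The assumption of distinct queries is still in force. It ensures that each value of the square-summable function $g$ enters the data at most once.

\section{Conclusion}

The four information gain bounds of \citet{lyu} follow, with their original constants, from one batchwise orthogonalization. Exact and perturbed observations differ only in the length of one extra coordinate per query. In the sequential noise-free case, a trace inequality replaces the elliptical potential lemma altogether.

\begin{thebibliography}{99}
\small

\bibitem[Aronszajn(1950)]{aronszajn}
N.~Aronszajn. Theory of reproducing kernels. \emph{Transactions of the American Mathematical Society}, 68(3):337--404, 1950.

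\bibitem[Carpentier et~al.(2020)]{carpentier}
A.~Carpentier, C.~Vernade and Y.~Abbasi-Yadkori. The elliptical potential lemma revisited. arXiv:2010.10182, 2020.

\bibitem[Contal et~al.(2013)]{contal}
E.~Contal, D.~Buffoni, A.~Robicquet and N.~Vayatis. Parallel Gaussian process optimization with upper confidence bound and pure exploration. In \emph{ECML PKDD}, 2013.

\bibitem[Desautels et~al.(2014)]{desautels}
T.~Desautels, A.~Krause and J.~W. Burdick. Parallelizing exploration-exploitation tradeoffs in Gaussian process bandit optimization. \emph{Journal of Machine Learning Research}, 15:4053--4103, 2014.

\bibitem[Flynn(2025)]{flynn}
H.~Flynn. Relative information gain and Gaussian process regression. arXiv:2510.04277, 2025.

\bibitem[Flynn and Reeb(2024)]{flynnreeb}
H.~Flynn and D.~Reeb. Tighter confidence bounds for sequential kernel regression. arXiv:2403.12732, 2024.

\bibitem[Freund and Schapire(1999)]{freund}
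Y.~Freund and R.~E. Schapire. Large margin classification using the perceptron algorithm. \emph{Machine Learning}, 37(3):277--296, 1999.

\bibitem[Iwazaki(2025)]{iwazaki}
S.~Iwazaki. Gaussian process upper confidence bound achieves nearly optimal regret in noise-free Gaussian process bandits. In \emph{NeurIPS}, 2025. arXiv:2502.19006.

\bibitem[Kanagawa et~al.(2018)]{kanagawa}
M.~Kanagawa, P.~Hennig, D.~Sejdinovic and B.~K. Sriperumbudur. Gaussian processes and kernel methods: A review on connections and equivalences. arXiv:1807.02582, 2018.

\bibitem[Lahr et~al.(2025)]{lahr}
A.~Lahr, J.~K\"ohler, A.~Scampicchio and M.~N. Zeilinger. Optimal kernel regression bounds under energy-bounded noise. arXiv:2505.22235, 2025.

\bibitem[Liu(2027)]{liu}
Y.~Liu. Bounded cumulative regret of GP-UCB at critical Mat\'ern smoothness. arXiv:2612.50813, 2027.

\bibitem[Lyu et~al.(2019)]{lyu}
Y.~Lyu, Y.~Yuan and I.~W. Tsang. Efficient batch black-box optimization with deterministic regret bounds. arXiv:1905.10041, 2019.

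\bibitem[Petriconi et~al.(2026)]{petriconi}
M.~Petriconi, N.~Menet and C.~Vernade. Learning from a bandit learner. arXiv:2610.26103, 2026.

\bibitem[Snoek et~al.(2012)]{snoek}
J.~Snoek, H.~Larochelle and R.~P. Adams. Practical Bayesian optimization of machine learning algorithms. In \emph{NeurIPS}, 2012.

\bibitem[Srinivas et~al.(2010)]{srinivas}
N.~Srinivas, A.~Krause, S.~Kakade and M.~Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. In \emph{ICML}, 2010. Full version: arXiv:0912.3995.

\bibitem[Takeno and Iwazaki(2026)]{takeno}
S.~Takeno and S.~Iwazaki. Improved regret analysis for parallel Gaussian process bandit optimization. arXiv:2608.16492, 2026.

\bibitem[Whitehouse et~al.(2023)]{whitehouse}
J.~Whitehouse, Z.~S. Wu and A.~Ramdas. On the sublinear regret of GP-UCB. arXiv:2307.07539, 2023.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:seq}}\label{app:seq}

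\begin{proof}
Let $P_t$ be the orthogonal projection of $\cH_k$ onto the span of $k_{x_1},\dots,k_{x_{t-1}}$, and let $s_t(x)=\|k_x-P_tk_x\|$. By the normal equations, $P_tk_x$ has coefficient vector $\bK_{t-1}^{-1}\bk_{t-1}(x)$. Hence $c_t^0(x,x)=s_t(x)^2$ and $|f(x)-m_t^0(x)|=|\langle f,k_x-P_tk_x\rangle|\le Bs_t(x)$. It follows that
\[
f(x^*)\le a_t(x^*)\le a_t(x_t)\le f(x_t)+2Bs_t(x_t).
\]
Let $q_t$ be the unit vector along $k_{x_t}-P_tk_{x_t}$, or $0$ if that vector vanishes, and put $\bG=[\langle k_{x_t},q_j\rangle]_{t,j\le T}$. The nonzero $q_j$ form an orthonormal basis of the span of $k_{x_1},\dots,k_{x_T}$, so $\bG\bG^\top=\bK_T$. Also $\bG_{tt}=s_t(x_t)$, so $R_T\le2B\tr\bG$.

For $u\ge0$ put $\bM=\bI+u\bK_T$. Apply Cauchy--Schwarz to the Frobenius inner product of $\bM^{1/2}$ and $\bM^{-1/2}\bG$. Since $\tr\bK_T\le T$,
\begin{equation}\label{eq:trace}
(\tr\bG)^2\le\tr(\bM)\,\tr(\bK_T\bM^{-1})\le T(1+u)\,\tr\bigl(\bK_T(\bI+u\bK_T)^{-1}\bigr).
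\end{equation}
Taking $u=\sigma^{-2}$ gives the effective dimension bound. The last trace in~\eqref{eq:trace} is the derivative of $\log\det(\bI+u\bK_T)$ in $u$. Divide by $1+u$ and integrate over $0\le u\le\sigma^{-2}$:
\[
(\tr\bG)^2\log(1+\sigma^{-2})\le T\log\det(\bI+\sigma^{-2}\bK_T)\le2T\gamma_T .
\]
Therefore $R_T\le2B\tr\bG\le B\sqrt{T\,C(1)\gamma_T}$.
\end{proof}

\section{Proof of Lemma~\ref{lem:main} and Theorem~\ref{thm:batch}}\label{app:batch}

\begin{proof}
Work in the orthogonal sum $\cH_k\oplus\mathbb R^T$, where $\mathbb R^T$ has standard basis $e_1,\dots,e_T$. Put
\[
z_t=k_{x_t}+\tau e_t,\qquad \theta=f+\sum_{t=1}^T\xi_te_t .
\]
Then $\|\theta\|\le B$, $\langle\theta,k_x\rangle=f(x)$ and $\langle\theta,z_t\rangle=y_t$. The $z_t$ have Gram matrix $\bK_T+\tau^2\bI$.

Let $Q_n$ be the orthogonal projection onto $\{z_1,\dots,z_p\}^\perp$, where $p=(n-1)L$. Since $\langle k_x,z_j\rangle=k(x,x_j)$, the normal equations give $Q_nk_x=k_x-\sum_{j\le p}\alpha_jz_j$ with $\alpha=(\bK_p+\tau^2\bI)^{-1}\bk_p(x)$. Pairing this with $\theta$ and with $k_{x'}$ gives
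\begin{equation}\label{eq:proj}
f(x)-m_n^\tau(x)=\langle\theta,Q_nk_x\rangle,\qquad
c_n^\tau(x,x')=\langle Q_nk_x,Q_nk_{x'}\rangle .
\end{equation}

\emph{Lengths.} For a batch $X$, let $\bar f(X)$ be the average of $f$ over $X$. Let $v$ be the average of the vectors $Q_nk_x$, $x\in X$, and let $s_n(X)$ be their root mean square length. Then $|\langle\theta,v\rangle|\le B\|v\|\le Bs_n(X)$, so \eqref{eq:acq} and \eqref{eq:proj} give
\[
a_n(X)-\bar f(X)=2Bs_n(X)-B\|v\|-\langle\theta,v\rangle\in[\,0,\;2Bs_n(X)\,].
\]
Hence $f(x)\le a_n(x,\dots,x)\le a_n(X_n)\le\bar f(X_n)+2Bs_n(X_n)$. Sum over $n$ and use Cauchy--Schwarz. Since $L\sum_n s_n(X_n)^2=\tr\bD^\tau$,
\begin{equation}\label{eq:len}
\sum_{t=1}^T\bigl(f(x)-f(x_t)\bigr)\le2BL\sum_{n=1}^Ns_n(X_n)\le2B\sqrt{T\tr\bD^\tau}.
\end{equation}

\emph{Volume.} Keep the queries fixed. This paragraph does not use the selection rule, so it is valid for every $\tau\ge0$. For each $n$ and each $t$ in batch $n$, replace $z_t$ by $Q_nz_t$. This subtracts from $z_t$ a combination of earlier vectors, so the Gram determinant is unchanged. New vectors from different batches are orthogonal. For $t$ in batch $n$, the vector $e_t$ is orthogonal to $\cH_k$ and to $z_1,\dots,z_p$, hence to every $Q_nk_x$, and $Q_nz_t=Q_nk_{x_t}+\tau e_t$. By~\eqref{eq:proj}, the new Gram matrix is $\bD^\tau+\tau^2\bI$. Taking $\tau=\sigma$, we get
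\begin{equation}\label{eq:vol}
\log\det(\bI+\sigma^{-2}\bD^\sigma)=\log\det(\bI+\sigma^{-2}\bK_T)\le2\gamma_T .
\end{equation}
Moreover, for $\varphi\in\cH_k$, the squared distance
\[
\|Q_n\varphi\|^2=\min_{\alpha\in\mathbb R^p}\Bigl\{\bigl\|\varphi-\textstyle\sum_{j\le p}\alpha_jk_{x_j}\bigr\|^2+\tau^2\|\alpha\|^2\Bigr\}
\]
is nondecreasing in $\tau$. For $\varphi=\sum_{i\le L}w_ik_{x_{p+i}}$ it equals $w^\top c_n^\tau(X_n,X_n)w$. Thus $0\preceq\bD^\tau\preceq\bD^\sigma$ when $\tau\le\sigma$, and in particular $\|\bD^\tau\|_2\le\beta$.

Now return to the $\tau$ of the run. Each eigenvalue $\lambda$ of $\bD^\tau$ lies in $[0,b]$, where concavity of the logarithm gives $8\lambda\le C(b)\log(1+\sigma^{-2}\lambda)$. Sum over the eigenvalues, then use $\bD^\tau\preceq\bD^\sigma$ and~\eqref{eq:vol}:
\[
8\tr\bD^\tau\le C(b)\log\det(\bI+\sigma^{-2}\bD^\tau)\le2C(b)\gamma_T .
\]
Substituting this into~\eqref{eq:len} proves Lemma~\ref{lem:main}, and with it Theorem~\ref{thm:batch}.
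\end{proof}

\section{Proof of Theorem~\ref{thm:pert}}\label{app:pert}

We use the standard description of the RKHS of a sum of kernels \citep[Part~I, Section~6]{aronszajn}. The space $\cH_{k^\sigma}$ consists of the sums $f_0+g_0$ with $f_0\in\cH_k$ and $g_0\in\cH_{\sigma^2\delta}$, and
\begin{equation}\label{eq:sum}
\|h\|^2_{\cH_{k^\sigma}}=\min_{f_0+g_0=h}\Bigl(\|f_0\|^2_{\cH_k}+\|g_0\|^2_{\cH_{\sigma^2\delta}}\Bigr),
\end{equation}
where the minimum is attained.

\begin{proof}
Take a minimizing pair $(f_0,g_0)$ and put $\xi_t=g_0(x_t)/\sigma$, so that $y_t=f_0(x_t)+\sigma\xi_t$. The queries are distinct, so $\sum_t\xi_t^2\le\|g_0\|^2_{\cH_{\sigma^2\delta}}=B^2-\|f_0\|^2_{\cH_k}$. Lemma~\ref{lem:main}, applied to $f_0$ with $\tau=\sigma$ and $x=x^*$, gives
\begin{equation}\label{eq:fzero}
\sum_{t=1}^T\bigl(f_0(x^*)-f_0(x_t)\bigr)\le B\sqrt{T\,C(b)\gamma_T}.
\end{equation}
At every point, $|f-f_0|=|g_0-g|\le\sigma\|g_0\|_{\cH_{\sigma^2\delta}}+\sigma\|g\|_{\cH_{\sigma^2\delta}}\le\varepsilon$. Replacing $f_0$ by $f$ in~\eqref{eq:fzero} therefore adds at most $2T\varepsilon$.
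\end{proof}

\section{Proof of Corollary~\ref{cor:cont}}

\begin{proof}
The function $f-f_0=g_0-g$ is continuous, because it lies in $\cH_k$, and it is square-summable. If it were nonzero at some point, it would be bounded away from zero on a neighborhood of that point in $\cX$. Such a neighborhood is infinite, which contradicts square-summability. Hence $f_0=f$, and \eqref{eq:fzero} is the claimed bound.
\end{proof}

\end{document}
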